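# A Short Proof of the Approximation Guarantee for Greedy Spot-Checking in Peer Grading Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spot-checking (SC) lets an instructor with limited time motivate students to grade one another carefully. Wang, An, and Jiang formulated the optimal spot-checking (OptSC) problem and proved an approximation guarantee for a greedy algorithm, PASC. However, their analysis requires a relaxed problem, a bound on the relaxation gap, a submodularity calculation, and an external theorem on budgeted submodular maximization. This article derives the guarantee from one inequality in one variable and an averaging step. The argument gives the ratio 1/3 for every budget, which exceeds their main bound. Their companion bound for large budgets follows by counting, under a convention on tied optima that cannot be dropped. A short refinement shows that the worst case ratio of PASC is exactly 1/2.**

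***Index Terms*—Approximation ratio, greedy algorithms, knapsack problems, peer grading, spot-checking.**

## I. Introduction

PEER grading makes it possible to evaluate a large class, provided that the graders exert effort. Checking an assignment helps in two ways: it reveals the true grade, and the prospect of a check makes the graders diligent. An instructor who can check $K$ assignments in expectation must decide how to divide this budget.

Wang, An, and Jiang [1], [2] proposed the algorithm PASC for this task. Let $\Phi_{\rm pasc}$ and $\Phi_{\rm opt}$ be the accuracy rates of PASC and of an optimal policy. Let $n^{\mathbb 1}$ count the assignments that the optimal policy checks with probability 1, and let $\eta_j$ be the least checking probability that makes all graders of assignment $j$ diligent. Their main theorem [2, Th. 4] and its companion [2, Th. 5] state that

$$
\frac{\Phi_{\rm pasc}}{\Phi_{\rm opt}}\ \ge\ \frac{K}{2(K+n^{\mathbb 1}+1)}\Big(1-\frac1e\Big)\qquad\text{if } K<\sum_j\eta_j, \tag{1}
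$$

$$
\frac{\Phi_{\rm pasc}}{\Phi_{\rm opt}}\ \ge\ \frac{K}{K+n^{\mathbb 1}+1}\qquad\text{if } K\ge\sum_j\eta_j. \tag{2}
$$

We analyze the same algorithm without invoking any earlier result. The contributions are the following.

1) We prove (1) in the stronger form $\Phi_{\rm pasc}/\Phi_{\rm opt}\ge1/3$. The whole proof consists of Proposition 1 and Theorem 1.
2) We prove (2) by counting. When several policies are optimal, $n^{\mathbb 1}$ depends on a choice that [2] leaves open. We specify a valid choice and show that (2) can fail for an arbitrary one.
3) As a supplement, we improve $1/3$ to $1/2$ and show that this is best possible for PASC.

Section II discusses earlier work, and Section III recalls the model. Section IV gives the inequality behind the proof, and Section V proves (1) and (2). Section VI determines the exact ratio, and Section VII concludes.

## II. Related Work

### A. Spot-Checking

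The incentives created by SC are studied in [3] and [4]. The closest work is [1], [2], which contains the only previous analysis of PASC that we know. Its proof of (1) relaxes OptSC to a problem about sets of peer-assignment pairs, bounds the loss by budget transfers, and shows that the relaxed objective is monotone and submodular. It then appeals to a greedy theorem for additive costs [5]. This last step needs additional justification, since the cost of a set of pairs is a sum of maxima. The proof of (2) further uses a decomposition of optimal policies across budgets and a case analysis.

We keep two ideas from [2]: spending a budget of $K$ yields total accuracy at least $K$, and spare budget is best moved toward larger error rates.

### B. Greedy Algorithms Under a Budget

*1) Submodular Objectives:* For additive costs, the better of the greedy solution and the best single item was analyzed by Wolsey [6] and, for coverage, by Khuller *et al.* [7]. Baliga *et al.* [8] give a short version of Wolsey's argument, which yields about $0.358$. They also determine, with computer assistance, the exact ratio of about $0.42944$ when items that do not fit are skipped. Substituting these results into [2] would change only its last step. We borrow two standard devices from this literature: the first rejected item is paid for by the best single item, and the missing value is bounded by the budget times the largest gain-cost ratio.

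*2) Separable Objectives:* The Lagrangian analysis of incremental allocation goes back to Everett [9] and Fox [10]. The ratio $1/2$ is classical for the multiple-choice knapsack problem [11, Ch. 11]. Section VI adapts this reasoning to continuous checking probabilities.

In summary, what we add to these techniques is one observation. Between two critical probabilities, accuracy grows with slope at most 1. Hence, a bound $\mu\ge1$ on the finitely many ratios that PASC examines extends to all checking probabilities, and no relaxation is needed.

## III. Model

We use the model of [2]. There are $n$ assignments and a set $E$ of pairs $(i,j)$, meaning that peer $i$ grades assignment $j$. A *policy* is a vector $\mathbf x\in[0,1]^n$ of checking probabilities. It is *feasible* if $|\mathbf x|=\sum_jx_j\le K$. We assume $0<K\le n$, since the other budgets are trivial.

*Peers:* The pair $(i,j)$ has a cost $c_{ij}\ge0$ and a reward $r_{ij}>0$. Peer $i$ grades $j$ diligently exactly when $x_j\ge\theta_{ij}=c_{ij}/r_{ij}$. We call the critical probabilities $\theta_{ij}$ the *thresholds* of $j$. A diligent peer is correct with probability $p_i^1>1/2$, and any other peer with probability $1/2$.

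A pair with $\theta_{ij}>\min\{1,K\}$ is diligent under no feasible policy, so we delete it from $E$. Let $\eta_j$ be the largest threshold of $j$, or $0$ if there is none. The deletion cannot increase $\eta_j$, so it preserves the hypothesis of (2).

*Instructor's Objective:* The error rate of the peers and the accuracy rate of assignment $j$, when it is checked with probability $t$, are defined as

$$
a_j(t)=\exp\Big(-\frac12\sum_{i:\,(i,j)\in E,\ \theta_{ij}\le t}(2p_i^1-1)^2\Big),\qquad f_j(t)=1-(1-t)\,a_j(t).
$$

OptSC maximizes $\Phi(\mathbf x)=F(\mathbf x)/n$ over feasible policies, where $F(\mathbf x)=\sum_jf_j(x_j)$.

## IV. Problem Analysis

The function $a_j$ is a nonincreasing, right-continuous step function with values in $(0,1]$. This gives two properties.

- **(P1)** $f_j$ is nondecreasing, and $t\le f_j(t)\le1$.
- **(P2)** If $s\le t$ and $j$ has no threshold in $(s,t]$, then $f_j(t)-f_j(s)=a_j(s)(t-s)\le t-s$.

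Each $f_j$ is also right-continuous, hence upper semicontinuous, so an optimal policy exists.

A pair $(i,j)$ is *open* at a policy $\mathbf z$ if $\theta_{ij}>z_j$. Its *cost* at $\mathbf z$ is $\theta_{ij}-z_j$, its *gain* is $f_j(\theta_{ij})-f_j(z_j)$, and its *ratio* is the gain divided by the cost.

*Proposition 1:* Let $\mu\ge1$, and suppose that every pair open at $\mathbf z$ has ratio at most $\mu$. Then

$$
f_j(t)\le f_j(z_j)+\mu\,(t-z_j)\qquad\text{for all } j \text{ and } t\in[z_j,1]. \tag{3}
$$

Consequently, $F(\mathbf y)\le F(\mathbf z)+\mu K$ for every feasible policy $\mathbf y$.

*Proof:* Let $s$ be the largest threshold of $j$ in $(z_j,t]$, or $s=z_j$ if there is none. The hypothesis gives $f_j(s)-f_j(z_j)\le\mu(s-z_j)$, and (P2) gives $f_j(t)-f_j(s)\le\mu(t-s)$. Adding these proves (3). By (3) and monotonicity, $f_j(y_j)\le f_j(z_j)+\mu y_j$ for every $j$. Now sum over $j$. □

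## V. Approximation Guarantee

### A. The PASC Algorithm

**Algorithm 1** PASC [2], with ties broken arbitrarily

1. Set $\mathbf x=\mathbf 0$.
2. While some open pair has not been rejected, *select* such a pair $(i,j)$ of largest ratio at $\mathbf x$. Raise $x_j$ to $\theta_{ij}$ if the result is feasible. Otherwise, *reject* the pair.
3. Find the best policy that puts $\theta_{ij}$ on one assignment $j$, for some $(i,j)\in E$, and $0$ elsewhere. Replace $\mathbf x$ by this policy if it is better.
4. While $|\mathbf x|<K$, take $j$ with $x_j<1$ and largest $a_j(x_j)$, and raise $x_j$ by $\min\{1-x_j,\,K-|\mathbf x|\}$. Finally, return $\mathbf x$.

This listing resolves evident slips in the printed pseudocode of [2]. A step is charged before $x_j$ is overwritten, a pair that does not fit is discarded, and the last step respects both $x_j\le1$ and the budget. Our proofs also apply if Step 2 stops at its first rejection.

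Call the policies held during Step 2, including the first and the last, *states*. Let $V=n\Phi_{\rm pasc}$ be the value of $F$ at the output. The output spends exactly $K$, and Steps 3 and 4 never decrease $F$. Hence, by (P1),

$$
V\ge K,\qquad V\ge F(\mathbf z)\ \text{ for every state }\mathbf z,\qquad V\ge f_j(\theta_{ij})\ \text{ for every }(i,j)\in E. \tag{4}
$$

### B. Approximation Ratio Analysis

*Theorem 1:* For every budget, $\Phi_{\rm pasc}/\Phi_{\rm opt}\ge1/3$. In particular, (1) holds for every choice of optimal policy.

*Proof:* Put $\mu=2V/K$, so that $\mu\ge1$ by (4). We find a state $\mathbf z$ at which every open pair has ratio at most $\mu$. If no pair is ever rejected, the last state has no open pair, and we take it.

Otherwise, consider the selections up to and including the first rejected one. Their costs add up to more than $K$. Their gains add up to at most $2V$: by (4), the accepted gains telescope to at most $V$, and the rejected gain is at most $V$. Thus, one of these selections has ratio at most $\mu$. Let $\mathbf z$ be the state at which it was made. Nothing had been rejected before, so this ratio was the largest among all pairs open at $\mathbf z$.

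For an optimal policy $\mathbf y$, Proposition 1 and (4) now give

$$
F(\mathbf y)\le F(\mathbf z)+\mu K\le V+2V=3V .
$$

Finally, $\frac13>\frac12(1-\frac1e)$ because $e<3$, which proves (1). □

For (2), we must say which optimal policy defines $n^{\mathbb 1}$. Call a policy $\mathbf y$ *consolidated* if at most one index $j$ satisfies $\eta_j<y_j<1$. The next proof uses the error-rate-first exchange of [2].

*Proposition 2:* Some optimal policy is consolidated.

*Proof:* Take an optimal $\mathbf y$ with the fewest indices satisfying $\eta_j<y_j<1$. Suppose that $j$ and $k$ are two of them, with $a_j(\eta_j)\ge a_k(\eta_k)$. Move budget from $k$ to $j$ until $y_j=1$ or $y_k=\eta_k$. By (P2), $F$ does not decrease, while the number of such indices drops. This is a contradiction. □

*Theorem 2:* Let $K\ge\sum_j\eta_j$, and let $\mathbf y$ be any consolidated optimal policy, with $n^{\mathbb 1}$ entries equal to 1. Then $\Phi_{\rm pasc}/\Phi_{\rm opt}\ge K/(K+n^{\mathbb 1}+1)$.

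*Proof:* The policy $\boldsymbol\eta=(\eta_j)_j$ is feasible, so Step 2 rejects nothing and ends at $\boldsymbol\eta$. At most $n^{\mathbb 1}+1$ indices have $y_j>\eta_j$. By (P1) and (4),

$$
F(\mathbf y)\le F(\boldsymbol\eta)+n^{\mathbb 1}+1\le V+(n^{\mathbb 1}+1)\,\frac VK .\qquad\square
$$

Thus, (2) holds as written whenever the optimum is unique. It holds on every instance if $n^{\mathbb 1}$ is the largest number of ones in an optimal policy. Section VI-B shows that some such convention is necessary.

## VI. Exact Worst Case Ratio

The proofs above do not depend on this section.

### A. Improved Guarantee

*Theorem 3:* For every budget, $\Phi_{\rm pasc}/\Phi_{\rm opt}\ge1/2$.

*Proof:* Let $\mathbf y$ be optimal.

*Case 1 (Some state has no open pair of ratio above 1):* Proposition 1 with $\mu=1$ and (4) give $F(\mathbf y)\le V+K\le2V$.

*Case 2 (Otherwise):* The last state has an open pair, so a rejection occurs. Carry out all selections up to and including the first rejected one, and call the resulting policy $\mathbf w$. Then $|\mathbf w|>K$, and $F(\mathbf w)\le2V$ by (4). Let $\mu>1$ be the least ratio among these selections, attained at the state $\mathbf z\le\mathbf w$. We show that $w_j$ maximizes $g_j(t)=f_j(t)-\mu t$ on $[0,1]$.

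Suppose that one of these selections raises entry $j$ from $s$ to $s'$, with ratio $\rho\ge\mu$. Applying (3) at its state, with $\rho$ in place of $\mu$, gives for $t\in[s,s']$

$$
f_j(t)\le f_j(s)+\rho(t-s)=f_j(s')-\rho(s'-t)\le f_j(s')-\mu(s'-t).
$$

That is, $g_j(t)\le g_j(s')$. Chaining over the successive raises of entry $j$ shows that $g_j(t)\le g_j(w_j)$ for all $t\le w_j$. For $t>w_j$, inequality (3) at $\mathbf z$ gives $g_j(t)\le g_j(z_j)\le g_j(w_j)$. Summing over $j$ with $t=y_j$ yields

$$
F(\mathbf y)\le F(\mathbf w)+\mu\,(|\mathbf y|-|\mathbf w|)\le2V.\qquad\square
$$

### B. A Tight Example

Fix integers $k>l\ge2$ and a number $0<\delta\le1/2$. Take a group $A$ of $k$ students and a group $B$ of $2k$ students. Arrange each group in a cycle, and let each student grade the next $l$ students. Set $r_{ij}=1$ and $c_{ij}=\theta_{ij}$, with the following parameters.

1) In $A$, every peer has $p_i^1=1$. Every assignment has $l-1$ thresholds equal to $0$ and one equal to $1$.
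2) In $B$, every peer has $p_i^1=(1+\delta)/2$, and all thresholds are $0$.

Put $\alpha=e^{-(l-1)/2}$ and $\beta=e^{-l\delta^2/2}$, so that $\alpha<\beta$. For all $t\in[0,1]$, we have $f_j(t)=1-\alpha+\alpha t$ in $A$ and $f_j(t)=1-\beta+\beta t$ in $B$. Also, $\sum_j\eta_j=k$.

Let $K\in\{k-1,k\}$. PASC spends the whole budget on $A$, while every policy that spends it on $B$ is optimal. Therefore,

$$
\frac{\Phi_{\rm pasc}}{\Phi_{\rm opt}}=\frac{k(3-\alpha-2\beta)+K\alpha}{k(3-\alpha-2\beta)+K\beta}. \tag{5}
$$

*1) Tightness:* Take $\delta=1/l$ and let $l\to\infty$. Then $\alpha\to0$, $\beta\to1$, and $K/k\to1$, so (5) tends to $1/2$. Theorem 3 is thus tight both for $K<\sum_j\eta_j$ and for $K\ge\sum_j\eta_j$.

*2) Tied Optima:* Take $l=2$, $\delta=1/2$, and $K=k$. Then (5) is a constant less than 1, independent of $k$. The policy that checks each assignment of $B$ with probability $1/2$ is optimal and has no entry equal to 1. If it were used to define $n^{\mathbb 1}$, then (2) would assert a ratio of at least $k/(k+1)$, which is false for large $k$.

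## VII. Conclusion

This article proves the approximation guarantee of PASC directly on the original problem. Averaging finds a state at which all gain-cost ratios are at most $2V/K$, and the slope bound turns this into an upper bound on every feasible policy. The same bound, combined with a classical Lagrangian argument, gives the exact ratio $1/2$.

The analysis shares two limitations with the theorems of [2]: 1) it concerns the objective $\Phi$, which is a lower bound on the exact accuracy of weighted majority voting, and 2) it assumes known reliabilities and costs. Guarantees without these restrictions are left for future work.
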